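\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm,algorithmic}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bone}{\bm{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}_k^n}
\newcommand{\lamg}{\lambda_{\rm g}}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}

\title{Sharp Penalty Thresholds for Densest $k$-Subgraph\\ via Core Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Densest $k$-Subgraph (D$k$S) problem asks for $k$ vertices of a graph that span as many edges as possible. Liu, Liu, Ma and Konar relaxed it to the unit hypercube with an error bound penalty. For a graph with $n$ vertices and adjacency matrix $\bA$, they proved that global and local optima are preserved when the penalty parameter exceeds $2\sqrt n\|\bA\|_2$. We determine the threshold for this equivalence on every graph: it is twice the median of the degeneracy $\kappa$, the size $k$, and the maximum degree. A parameter determined by the $(k+1)$th largest core number already makes all local minimizers feasible. The same core number approximates the threshold for global equivalence within a factor of two, and any smaller constant factor is NP-hard to achieve. At this parameter, the proximal gradient method with one final truncation returns a feasible strict local minimizer in $O(\kappa k\|\bA\|_2)$ iterations. We also treat the bipartite problem, and give a hypercube relaxation whose local minimizers are exactly the $k$-sets that no vertex swap improves.
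\end{abstract}

\section{Introduction}

Finding tightly connected groups of vertices is a basic step in the analysis of social, biological and financial networks \cite{survey}. Some notions of density are easy to optimize. A subgraph of largest average degree can be found by network flows \cite{goldberg}, and one of largest minimum degree by peeling \cite{matula,seidman}. Neither notion lets the user choose the size of the answer.

Prescribing the size gives the Densest $k$-Subgraph (D$k$S) problem \cite{feige}, which is NP-hard. On large graphs, a successful strategy is to replace the combinatorial constraint by a penalty and run a first-order method. The formulation of Liu, Liu, Ma and Konar \cite{LLMK} is attractive because its constraint set is the hypercube and its proximal step has a closed form. Its guarantee, however, requires a penalty parameter $\lambda>2\sqrt n\|\bA\|_2$, which grows with $n$ even on graphs of bounded degree. We show that the parameter actually needed is determined by degrees and core numbers.

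\medskip\noindent\textbf{Contributions:} Let $\Delta$ be the maximum degree, and let $\kappa=\kappa_1\ge\dots\ge\kappa_n$ be the core numbers of the vertices.

\noindent$\bullet$ The global and local equivalence of \cite{LLMK} holds for all $\lambda$ above
\[
\lambda^\star:=2\,\mathrm{median}\{\kappa,k,\Delta\}
\]
and fails for all $\lambda$ below it. This is true for each graph and each $k$. The new threshold is always smaller than the earlier bound by a factor of at least $\sqrt{n/k}$, and it is computable in linear time.

\noindent$\bullet$ If $\lambda$ is not an even integer, all local minimizers are feasible exactly when $\lambda>2\kappa_{k+1}$. The threshold for global equivalence alone lies in $[\kappa_{k+1},2\kappa_{k+1}]$, and approximating it within $2-\epsilon$ is NP-hard.

\noindent$\bullet$ At $\lambda=2\kappa_{k+1}+1$, stationarity to constant accuracy identifies a feasible strict local minimizer. The proximal gradient method therefore finds one in $O(\kappa k\|\bA\|_2)$ iterations.

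\noindent$\bullet$ The same parameter yields a second hypercube relaxation, whose local minimizers are exactly the swap-optimal $k$-sets. We also find the threshold for the Densest $(k_1,k_2)$ Bipartite Subgraph (D$k_1k_2$BS) problem.

\medskip\noindent\textbf{Notation:} We write $\be_i$ for the $i$th unit vector, $\bone$ for the all-one vector, and $S_k(\bx)$ for the sum of the $k$ largest entries of $\bx$. For a vertex set $\cT$, its indicator vector is $\bone_\cT$, the number of edges inside it is $e(\cT)$, and $d_\cT(i)$ is the number of neighbors of $i$ in $\cT$. We put $m_t:=\max_{|\cT|=t}e(\cT)$. The one-sided derivative of $F$ at $\bx$ along $\bd$ is $F'(\bx;\bd)$.

\section{Related Work}

Worst-case approximation of D$k$S is studied in \cite{feige,bhaskara,manurangsi}. Our subject is exact continuous reformulation. One line of work adds a concave quadratic penalty and optimizes over the convex hull of the feasible set \cite{expp,lu25}. The strongest results there are due to Lu, Sidiropoulos and Konar \cite{lu26}. They prove that every parameter above $1$ is exact, characterize the local optima, and give a Frank--Wolfe method with saddle escapes that terminates finitely. Their analysis allows $O(k^2n^2)$ escapes, and the total iteration count depends on error bound constants that are not explicit. They also observe that the condition of \cite{LLMK} is conservative, and that the stationary points of that formulation have not been described. Their results use the constraint $\bone^\top\bx=k$, which the hypercube formulation drops.

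For general objectives, exact penalties for cardinality or binary constraints can be obtained from a bound on the partial derivatives \cite{yagishita,zhou}. In our setting such arguments give the condition $\lambda>2\Delta$. For penalized formulations with binary variables, Ku\v{z}el, Koniorczyk and Povh \cite{kuzel} express exactness through difference quotients of the optimal value in $k$, and prove NP-hardness of computing the resulting quantities exactly. Formula \eqref{eq:lamg} below is of the same type; our contribution to it is the estimate by a core number and the matching hardness of approximation. Emine and Ghaddar \cite{emine} obtain a nearly sharp penalty threshold for the maximum-edge biclique problem.

We borrow several tools. Coordinatewise rounding of multilinear functions is due to Rosenberg \cite{rosenberg}. Peeling and cores were applied to size-constrained dense subgraphs in \cite{asahiro,andersen}. Nakayama and Gotoh \cite{nakayama} showed that proximal gradient methods reach directional stationary points, which is the notion of stationarity we need. Exchange-type conditions for local optima of continuous graph formulations appear in Hager and Krylyuk \cite{hager}.

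\section{Background and Preliminaries}

Throughout, $\mathcal G$ is a simple undirected graph with $n$ vertices, $m\ge1$ edges and adjacency matrix $\bA$. We assume $1\le k<n$ and, unless stated otherwise, $\lambda>0$. The D$k$S problem is
\begin{equation}\label{eq:dks}
\min_{\bx\in\cU} f(\bx):=-\bx^\top\bA\bx,\qquad \cU:=\{\bx\in\{0,1\}^n\mid\bone^\top\bx=k\}.
\end{equation}
Its optimal value is $-2m_k$. We call the points of $\cU$ \emph{feasible}. Up to an additive constant, the formulation of \cite{LLMK} is
\begin{equation}\label{eq:pen}
\min_{\bx\in[0,1]^n}F_\lambda(\bx):=f(\bx)+\lambda\psi(\bx),\qquad \psi(\bx):=k+\bone^\top\bx-2S_k(\bx).
\end{equation}
On the hypercube, $\psi$ is the $\ell_1$ distance to $\cU$:
\begin{equation}\label{eq:pieces}
\psi(\bx)=\min_{|\cS|=k}\psi_\cS(\bx),\qquad \psi_\cS(\bx):=\sum_{i\in\cS}(1-x_i)+\sum_{i\notin\cS}x_i .
\end{equation}
The minimum is attained when $\cS$ indexes $k$ largest entries of $\bx$. We call such a set \emph{active} at $\bx$.

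\begin{Definition}{\bf(Exact Penalization)}
Problem \eqref{eq:pen} is {\bf exact} if it has the same global minimizers as \eqref{eq:dks}. It is {\bf fully exact} if it also has the same local minimizers.
\end{Definition}

Since $\cU$ is finite, each of its points is a local minimizer of \eqref{eq:dks}. Full exactness thus requires the set of local minimizers of \eqref{eq:pen} to be $\cU$. The main theorem of \cite{LLMK}, Proposition~1 there, states that \eqref{eq:pen} is fully exact for $\lambda>2\sqrt n\|\bA\|_2$. It leaves two difficulties.

\textbf{(D1):} The bound is a Lipschitz constant of $f$ on the whole hypercube. It says nothing about smaller parameters, although the algorithm of \cite{LLMK} starts from a small parameter in order to avoid poor solutions.

\textbf{(D2):} Under full exactness, even the sparsest $k$-set is a local minimizer. Moreover, the convergence result of \cite{LLMK} bounds a stationarity residual, and does not bound the time needed to obtain a local minimizer.

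\medskip\noindent\textbf{Core Numbers:} We address both difficulties with the following graph parameters.

\begin{Definition}{\bf(Core Numbers)}
For $1\le j\le n$, let
\[
\kappa_j:=\max_{|\cT|\ge j}\ \min_{i\in\cT}d_\cT(i).
\]
The number $\kappa:=\kappa_1$ is the degeneracy of $\mathcal G$.
\end{Definition}

The $c$-core is the largest vertex set inducing minimum degree at least $c$ \cite{seidman}. Hence $\kappa_j$ is the largest $c$ for which the $c$-core has at least $j$ vertices. All these numbers are computable in $O(m+n)$ time \cite{matula,batagelj}. By definition,
\begin{equation}\label{eq:peel}
|\cT|>k\quad\Longrightarrow\quad d_\cT(i)\le\kappa_{k+1}\ \text{ for some } i\in\cT .
\end{equation}
We will also use the identity
\begin{equation}\label{eq:median}
\mathrm{median}\{\kappa,k,\Delta\}=\max\{\kappa_{k+1},\min\{k,\Delta\}\}.
\end{equation}
To check it, note that $\kappa\le\Delta$, so the median is $\max\{\kappa,\min\{k,\Delta\}\}$. If $\kappa\ge k$, the $\kappa$-core has more than $k$ vertices and $\kappa_{k+1}=\kappa$. If $\kappa<k$, both sides equal $\min\{k,\Delta\}$.

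\section{Proposed Approach}

The Lipschitz argument compares $\bx$ with its nearest feasible point. We choose the feasible point by peeling instead, so that only vertices of small degree are discarded.

\begin{Lemma}\label{lem:round}
From any $\bx\in[0,1]^n$ one can compute, in $O(m+n)$ operations, a point $\by\in\cU$ with
\[
f(\by)\le f(\bx)+2\kappa_{k+1}\psi(\bx).
\]
\end{Lemma}

\emph{Proof of Lemma \ref{lem:round}:} Let $\lambda\ge0$, and let $\cS$ be active at $\bx$. Since $\bA$ has zero diagonal, $f+\lambda\psi_\cS$ is affine in each coordinate. Move the coordinates one at a time to an endpoint that does not increase this function. By \eqref{eq:pieces}, the resulting point $\bone_\cT$ satisfies
\begin{equation}\label{eq:binary}
F_\lambda(\bx)\ge F_\lambda(\bone_\cT)=-2e(\cT)+\lambda\big||\cT|-k\big| .
\end{equation}
Now take $\lambda=2\kappa_{k+1}$. While $|\cT|<k$, add any vertex. While $|\cT|>k$, delete a vertex given by \eqref{eq:peel}. Neither operation increases the right side of \eqref{eq:binary}. Selecting $\cS$ takes linear time. If the deletable vertices are kept in a queue, each adjacency list is scanned a bounded number of times. \eop

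Lemma \ref{lem:round} shows that every $\lambda>2\kappa_{k+1}$ is exact. Our main result includes the local minimizers and has a converse.

\begin{Proposition}\label{prop:main}
For every graph and every $1\le k<n$, let $\lambda^\star=2\,\mathrm{median}\{\kappa,k,\Delta\}$.
\begin{itemize}
\item[(a)] If $\lambda>\lambda^\star$, problems \eqref{eq:dks} and \eqref{eq:pen} have the same {\bf global} minimizers and the same {\bf local} minimizers.
\item[(b)] If $\lambda<\lambda^\star$, their sets of local minimizers differ.
\end{itemize}
\end{Proposition}

Part A of the appendix contains the proof. We make no claim at the single value $\lambda=\lambda^\star$. The standard bounds $\kappa\le\|\bA\|_2$ and $\Delta\le\|\bA\|_2^2$, together with $\min\{k,\Delta\}\le\sqrt{k\Delta}$, give
\[
\lambda^\star\le2\sqrt k\,\|\bA\|_2 .
\]
So the bound of \cite{LLMK} is reduced by a factor of at least $\sqrt{n/k}$ on every instance. By (b), no further reduction is possible on any instance.

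The two terms on the right of \eqref{eq:median} play different roles. The first excludes infeasible local minimizers. The second makes every feasible point a local minimizer, which is undesirable in view of (D2). The next result separates the two effects. Call a $k$-set \emph{swap-optimal} if replacing one of its vertices by an outside vertex never increases its number of edges.

\begin{Proposition}\label{prop:local}
Suppose that $\lambda$ is not an even integer. All local minimizers of \eqref{eq:pen} are feasible if and only if $\lambda>2\kappa_{k+1}$. In that case they are strict, they form the set
\begin{equation}\label{eq:locset}
\{\bone_\cS \mid |\cS|=k,\ 2d_\cS(j)<\lambda\text{ for all }j\notin\cS\},
\end{equation}
and they include all swap-optimal sets.
\end{Proposition}

The proof is in Part B. A natural choice is therefore $\lambda=2\kappa_{k+1}+1$. If only global minimizers matter, a smaller parameter may suffice, but the possible gain is limited and hard to compute.

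\begin{Proposition}\label{prop:global}
Define
\begin{equation}\label{eq:lamg}
\lamg:=2\max_{k<t\le n}\frac{m_t-m_k}{t-k}.
\end{equation}
\begin{itemize}
\item[(a)] Problem \eqref{eq:pen} is exact if and only if $\lambda>\lamg$.
\item[(b)] We have $\kappa_{k+1}\le\lamg\le2\kappa_{k+1}$.
\item[(c)] For every fixed $\epsilon\in(0,1)$, it is NP-hard to approximate $\lamg$ within a factor of $2-\epsilon$.
\end{itemize}
\end{Proposition}

The proof is in Part C. Unless P $=$ NP, no polynomial-time estimate of $\lamg$ has a better constant ratio than the linear-time estimate $2\kappa_{k+1}$. The lower bound also applies to other penalties. A penalty that vanishes on $\cU$ and is $1$-Lipschitz in the $\ell_1$ norm is at most $\psi$, so it cannot be exact for $f$ when $\lambda\le\kappa_{k+1}$. For such penalties, the graph-independent parameter of \cite{lu26} has no counterpart on the hypercube.

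\medskip\noindent\textbf{Finite Termination of the Proximal Gradient Method:}
The method of \cite{LLMK} starts from $\bx^{-1}=\bx^0\in[0,1]^n$ and iterates
\begin{equation}\label{eq:pgm}
\begin{aligned}
\bz^\ell&=\bx^\ell+\gamma_\ell(\bx^\ell-\bx^{\ell-1}),\\
\bx^{\ell+1}&\in\operatorname*{arg\,min}_{\bx\in[0,1]^n}\ \nabla f(\bz^\ell)^\top\bx+\frac1{2\eta_\ell}\|\bx-\bz^\ell\|_2^2+\lambda\psi(\bx).
\end{aligned}
\end{equation}
By \cite[Proposition 2]{LLMK}, a minimizer is obtained from $\bz^\ell-\eta_\ell\nabla f(\bz^\ell)$ by adding $\eta_\ell\lambda$ to its $k$ largest entries, subtracting $\eta_\ell\lambda$ from the others, and clipping to $[0,1]$. An iteration costs $O(m+n)$ operations. With $L:=2\|\bA\|_2$ and constants $1<c_1\le c_2$, we assume
\begin{equation}\label{eq:steps}
c_1L\le1/\eta_\ell\le c_2L,\qquad 0\le\gamma_\ell\le\bar\gamma,\qquad a:=\frac{c_1-1}2-\bar\gamma(1+c_2)>0 .
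\end{equation}

Stationary points need not be feasible. On the four-vertex path with $k=2$ and $\lambda=3$, the point $(1,\frac12,\frac12,1)$ is stationary. We show, however, that every nearly stationary point has exactly $k$ entries equal to one, and that erasing the other entries gives a local minimizer. This leads to Algorithm \ref{alg}.

\begin{algorithm}[ht]
\caption{Proximal Gradient Method with Finite Termination}\label{alg}
\textbf{Input}: $\bx^0\in[0,1]^n$, a parameter $\lambda$, and sequences satisfying \eqref{eq:steps}
\begin{algorithmic}[1]
\STATE $\delta\leftarrow$ the distance from $\lambda$ to the nearest even integer
\FOR{$\ell=0,1,\dots$}
\STATE compute $\bz^\ell$ and $\bx^{\ell+1}$ by \eqref{eq:pgm}
\IF{$(1+c_2)L\|\bx^{\ell+1}-\bz^\ell\|_2<\delta$}
\STATE \textbf{return} $\bone_\cS$, where $\cS=\{i\mid x_i^{\ell+1}=1\}$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

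\begin{Proposition}\label{prop:pgm}
Suppose that $\lambda>2\kappa_{k+1}$ is not an even integer. Algorithm \ref{alg} stops after at most
\[
1+\frac{4(1+c_2)^2L\,\big(F_\lambda(\bx^0)+2m_k\big)}{a\,\delta^2}
\]
iterations. Its output is feasible, is a strict local minimizer of \eqref{eq:pen}, and satisfies $f(\bone_\cS)\le F_\lambda(\bx^0)$. If $\lambda=2\kappa_{k+1}+1$, $\bone^\top\bx^0\le k$, and $c_1,c_2,\bar\gamma$ are fixed, the bound is $O(\kappa k\|\bA\|_2)$.
\end{Proposition}

The proof is in Part D. On graphs of bounded degree, the bound is $O(k)$ regardless of $n$. The first statement allows any starting point, so the algorithm can also follow an annealing phase. Its guarantee concerns local optimality and gives no approximation ratio for D$k$S.

\medskip\noindent\textbf{Equivalence with Swap Optimality:}
The set \eqref{eq:locset} may contain sets that a swap improves; when $k\le\kappa$ it is all of $\cU$. The convex hull formulation also has such local optima. With parameter $\rho>1$, its local optima are the $k$-sets with $\max_{j\notin\cS}d_\cS(j)<\min_{i\in\cS}d_\cS(i)+\rho$ \cite[Theorem 3.6]{lu26}. These include every swap-optimal set, but also the two ends of a four-vertex path, which span no edge.

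All such points can be removed. We replace each product $x_ix_j$ by its convex envelope on the unit square \cite{mccormick}, and penalize fractional entries and size separately:
\[
\widetilde F_\lambda(\bx):=-2\sum_{\text{edges }ij}\max\{x_i+x_j-1,0\}+\frac12\sum_{i=1}^n x_i(1-x_i)+\lambda|\bone^\top\bx-k| .
\]

\begin{Proposition}\label{prop:swap}
Let $\lambda\ge2\kappa_{k+1}+1$. The global minimizers of $\widetilde F_\lambda$ on $[0,1]^n$ are those of \eqref{eq:dks}. Its local minimizers are exactly the indicator vectors of the swap-optimal $k$-sets.
\end{Proposition}

The proof is in Part E. This relaxation has no local optima beyond those of the exact relaxation in \cite{lu26}, and on some graphs it has strictly fewer. The price is a non-smooth edge term, so Proposition \ref{prop:pgm} does not apply to it.

\medskip\noindent\textbf{Adaptation to the D$k_1k_2$BS Problem:}
Let $\mathcal G$ be bipartite with sides $\mathcal V_1,\mathcal V_2$ and biadjacency matrix $\bB$. For $p=1,2$, let $n_p=|\mathcal V_p|$, let $1\le k_p<n_p$, and let $\Delta_p$ be the largest degree in $\mathcal V_p$. The task is to minimize $-\bx^\top\bB\by$ over $\mathcal U_{k_1}^{n_1}\times\mathcal U_{k_2}^{n_2}$. Writing $\psi_p$ for the penalty on side $p$, the formulation of \cite{LLMK} is
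\begin{equation}\label{eq:bip}
\min_{\bx\in[0,1]^{n_1},\ \by\in[0,1]^{n_2}}-\bx^\top\bB\by+\lambda\big(\psi_1(\bx)+\psi_2(\by)\big).
\end{equation}

\begin{Proposition}\label{prop:bip}
Suppose that $\lambda$ is not an integer. Problem \eqref{eq:bip} has the same global and local minimizers as D$k_1k_2$BS if and only if
\[
\lambda>\max\big\{\kappa,\ \min\{k_2,\Delta_1\},\ \min\{k_1,\Delta_2\}\big\}.
\]
\end{Proposition}

The proof is in Part F.

\section{Examples}

We report no experiments. Table \ref{tab} compares the thresholds on families where they have closed forms. For a star and fixed $k$, both the bound of \cite{LLMK} and the derivative bound $2\Delta$ are of order $n$, while the true thresholds are constant. Planar graphs have $\kappa\le5$. On them, $\lambda=11$ is exact and makes all local minimizers feasible, whatever $n$, $k$ and $\Delta$ are.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c|c}
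\hline
Graph & $2\sqrt n\|\bA\|_2$ & $2\Delta$ & $\lambda^\star$ & $2\kappa_{k+1}$\\
\hline\hline
$d$-regular & $2d\sqrt n$ & $2d$ & $2d$ & $2d$\\
Star & $2\sqrt{n(n-1)}$ & $2(n-1)$ & $2k$ & $2$\\
$K_{b,n-b}$ with $b\le k\le n-b$ & $2\sqrt{bn(n-b)}$ & $2(n-b)$ & $2k$ & $2b$\\
\hline
\end{tabular}
\caption{Two sufficient bounds, and the thresholds of Propositions \ref{prop:main} and \ref{prop:local}.}\label{tab}
\end{table}

\section{Conclusion}

We determined, for every instance, the penalty threshold above which the hypercube relaxation of D$k$S preserves global and local optima. A single core number governs feasibility of local minimizers, gives the best efficiently computable constant-factor estimate of the global threshold unless P $=$ NP, and leads to finite termination of the proximal gradient method. Whether these smaller parameters give denser subgraphs on real networks remains to be tested.

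\begin{thebibliography}{99}\small
\bibitem{andersen} R. Andersen and K. Chellapilla. Finding dense subgraphs with size bounds. \emph{WAW}, 2009.
\bibitem{asahiro} Y. Asahiro, K. Iwama, H. Tamaki and T. Tokuyama. Greedily finding a dense subgraph. \emph{J. Algorithms} 34, 2000.
\bibitem{batagelj} V. Batagelj and M. Zaver\v{s}nik. An $O(m)$ algorithm for cores decomposition of networks. arXiv:cs/0310049, 2003.
\bibitem{bhaskara} A. Bhaskara, M. Charikar, E. Chlamtac, U. Feige and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. \emph{STOC}, 2010.
\bibitem{emine} Y. Emine and B. Ghaddar. Exact penalties for maximum-edge bicliques in bipartite graphs. arXiv:2611.07239, 2026.
\bibitem{feige} U. Feige, G. Kortsarz and D. Peleg. The dense $k$-subgraph problem. \emph{Algorithmica} 29, 2001.
\bibitem{goldberg} A. V. Goldberg. Finding a maximum density subgraph. Technical report, UC Berkeley, 1984.
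\bibitem{hager} W. W. Hager and Y. Krylyuk. Graph partitioning and continuous quadratic programming. \emph{SIAM J. Discrete Math.} 12, 1999.
\bibitem{kuzel} R. Ku\v{z}el, M. Koniorczyk and J. Povh. Linear and quadratic penalties for cardinality constraints in unconstrained binary optimization. arXiv:2611.27623, 2026.
\bibitem{survey} T. Lanciano, A. Miyauchi, A. Fazzone and F. Bonchi. A survey on the densest subgraph problem and its variants. \emph{ACM Comput. Surv.} 56, 2024.
\bibitem{expp} J. Liu, Y. Liu, W.-K. Ma, M. Shao and A. M.-C. So. Extreme point pursuit, Parts I and II. \emph{IEEE Trans. Signal Process.}, 2024.
\bibitem{LLMK} Y. Liu, J. Liu, W.-K. Ma and A. Konar. A scalable and exact relaxation for densest $k$-subgraph via error bounds. \emph{AAAI}, 2026. arXiv:2511.11451.
\bibitem{lu25} Q. Lu, N. D. Sidiropoulos and A. Konar. Densest $k$-subgraph mining via a provably tight relaxation. \emph{AAAI}, 2025.
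\bibitem{lu26} Q. Lu, N. D. Sidiropoulos and A. Konar. On densest $k$-subgraph mining and diagonal loading: optimization landscape and finite-step exact convergence analysis. \emph{ICML}, 2026. arXiv:2410.07388.
\bibitem{manurangsi} P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. \emph{STOC}, 2017.
\bibitem{matula} D. W. Matula and L. L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. \emph{J. ACM} 30, 1983.
\bibitem{mccormick} G. P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. \emph{Math. Program.} 10, 1976.
\bibitem{nakayama} S. Nakayama and J. Gotoh. On the superiority of PGMs to PDCAs in nonsmooth nonconvex sparse regression. arXiv:2007.01169, 2020.
\bibitem{rosenberg} I. G. Rosenberg. 0-1 optimization and non-linear programming. \emph{RAIRO} 6, 1972.
\bibitem{seidman} S. B. Seidman. Network structure and minimum degree. \emph{Social Networks} 5, 1983.
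\bibitem{xu} Y. Xu and W. Yin. A globally convergent algorithm for nonconvex optimization based on block coordinate update. \emph{J. Sci. Comput.} 72, 2017.
\bibitem{yagishita} S. Yagishita and J. Gotoh. Exact penalization at d-stationary points of cardinality- or rank-constrained problem. arXiv:2209.02315, 2022.
\bibitem{zhou} S. Zhou, S. Li, H. Zhang and Z. Luo. Sharp-peak functions for exactly penalizing binary integer programming. arXiv:2509.00895, 2025.
\end{thebibliography}

\appendix

\section{A: Proof of Proposition \ref{prop:main}}

Call $\bx\in[0,1]^n$ \emph{$\varepsilon$-stationary} if $F_\lambda'(\bx;\by-\bx)\ge-\varepsilon\|\by-\bx\|_2$ for all $\by\in[0,1]^n$. The derivative exists because $\psi$ is piecewise affine. Local minimizers are $0$-stationary. We need three lemmas.

\begin{Lemma}\label{lem:stat}
Let $\bx$ be $\varepsilon$-stationary with $0\le\varepsilon<\lambda$, and let $\cT=\{i\mid x_i=1\}$. Then:
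\begin{itemize}
\item[(i)] $|\cT|\ge k$;
\item[(ii)] $2(\bA\bx)_j\le\lambda+\varepsilon$ for all $j\notin\cT$;
\item[(iii)] $2(\bA\bx)_j\ge\lambda-\varepsilon$ if $0<x_j<1$, and also if $j\in\cT$ and $|\cT|>k$;
\item[(iv)] $|\cT|=k$ if $\lambda-\varepsilon>2\kappa_{k+1}$.
\end{itemize}
\end{Lemma}

\emph{Proof of Lemma \ref{lem:stat}:} If $\cS$ is active at $\bx$, then $F_\lambda\le f+\lambda\psi_\cS$ with equality at $\bx$. Each directional derivative of $F_\lambda$ at $\bx$ is therefore at most that of $f+\lambda\psi_\cS$.

If $|\cT|<k$, an active set contains some $i$ with $x_i<1$. Then $F_\lambda'(\bx;\be_i)\le-2(\bA\bx)_i-\lambda<-\varepsilon$, a contradiction. This proves (i), and shows that every $k$-subset of $\cT$ is active.

If $j\notin\cT$ or $|\cT|>k$, one of these subsets omits $j$. Hence
\[
F_\lambda'(\bx;\pm\be_j)\le\pm\big(\lambda-2(\bA\bx)_j\big)
\]
whenever the direction points into the hypercube. This gives (ii) and (iii).

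Finally, suppose that $|\cT|>k$, and let $\mathcal P$ be the support of $\bx$. By (iii), $2d_{\mathcal P}(j)\ge2(\bA\bx)_j\ge\lambda-\varepsilon$ for every $j\in\mathcal P$. Applying \eqref{eq:peel} to $\mathcal P$ gives $\lambda-\varepsilon\le2\kappa_{k+1}$, which proves (iv). \eop

\begin{Lemma}\label{lem:loc}
\begin{itemize}
\item[(i)] Let $|\cS|=k$. The point $\bone_\cS$ is a strict local minimizer of \eqref{eq:pen} if $\lambda>2\max_{j\notin\cS}d_\cS(j)$. It is not a local minimizer if $\lambda<2\max_{j\notin\cS}d_\cS(j)$.
\item[(ii)] Let $\bx$ be a local minimizer of \eqref{eq:pen}, and let $\cT=\{i\mid x_i=1\}$. Then $\lambda=2d_\cT(j)$ for every $j$ with $0<x_j<1$.
\end{itemize}
\end{Lemma}

\emph{Proof of Lemma \ref{lem:loc}:} (i) Near $\bone_\cS$ we have $\psi=\psi_\cS$, so $F_\lambda$ is smooth there. Its partial derivatives at $\bone_\cS$ are $-2d_\cS(i)-\lambda<0$ for $i\in\cS$, and $\lambda-2d_\cS(j)$ for $j\notin\cS$. If the latter are all positive, $F_\lambda$ grows at least linearly in $\|\bx-\bone_\cS\|_1$ on a neighborhood in the hypercube. If one is negative, $\be_j$ is a descent direction.

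(ii) Let $\mathcal R=\{j\mid0<x_j<1\}$, and vary only the coordinates in $\mathcal R$. By Lemma \ref{lem:stat}(i), at least $k$ coordinates stay at one, so $\psi(\bx)=\bone^\top\bx-k$ on this face. The restriction of $F_\lambda$ is a quadratic with an interior local minimizer. Its Hessian $-2\bA_{\mathcal R\mathcal R}$ is positive semidefinite with zero diagonal, and hence is zero. Thus $(\bA\bx)_j=d_\cT(j)$ for $j\in\mathcal R$. The vanishing gradient gives $\lambda=2d_\cT(j)$. \eop

\begin{Lemma}\label{lem:trap}
If $0<\lambda<2\kappa_{k+1}$, then \eqref{eq:pen} has a local minimizer with more than $k$ entries equal to one.
\end{Lemma}

\emph{Proof of Lemma \ref{lem:trap}:} Choose $\cC$ with $|\cC|>k$ and induced minimum degree $\kappa_{k+1}$. Put $H(\bx):=f(\bx)+\lambda(\bone^\top\bx-k)$. Since $S_k(\bx)\le k$, we have $F_\lambda\ge H$ on the hypercube, with equality if at least $k$ entries are one. Let $\bar\bx$ minimize $H$ on the face where $x_i=1$ for all $i\in\cC$.

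Consider the neighborhood of $\bar\bx$ in the hypercube defined by $x_i>\lambda/(2\kappa_{k+1})$ for all $i\in\cC$. On it, $\partial_iH=\lambda-2(\bA\bx)_i<0$ for $i\in\cC$. For $\bx$ in this neighborhood, let $\bx'$ be obtained by raising the coordinates in $\cC$ to one. Then
\[
F_\lambda(\bx)\ge H(\bx)\ge H(\bx')\ge H(\bar\bx)=F_\lambda(\bar\bx).
\]
So $\bar\bx$ is a local minimizer. \eop

We now prove the proposition. Since $k<n$,
\begin{equation}\label{eq:outdeg}
\max_{|\cS|=k}\ \max_{j\notin\cS}d_\cS(j)=\min\{k,\Delta\}.
\end{equation}
Let $\lambda>\lambda^\star$. By \eqref{eq:median}, $\lambda$ exceeds both $2\kappa_{k+1}$ and $2\min\{k,\Delta\}$. Every feasible point is then a local minimizer by Lemma \ref{lem:loc}(i). Conversely, a local minimizer has exactly $k$ ones by Lemma \ref{lem:stat}(iv). It has no fractional entry by Lemma \ref{lem:loc}(ii) and \eqref{eq:outdeg}. So the set of local minimizers is $\cU$. Global minimizers exist by compactness and are local minimizers, and $F_\lambda=f$ on $\cU$. This proves (a).

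Let $\lambda<\lambda^\star$. If $\lambda<2\kappa_{k+1}$, Lemma \ref{lem:trap} gives an infeasible local minimizer. Otherwise $\lambda<2\min\{k,\Delta\}$, and Lemma \ref{lem:loc}(i) with \eqref{eq:outdeg} gives a feasible point that is not a local minimizer. This proves (b). \eop

\section{B: Proof of Proposition \ref{prop:local}}

Necessity follows from Lemma \ref{lem:trap}. Let $\lambda>2\kappa_{k+1}$. A local minimizer has exactly $k$ ones by Lemma \ref{lem:stat}(iv). Since $\lambda$ is not an even integer, Lemma \ref{lem:loc}(ii) excludes fractional entries. Lemma \ref{lem:loc}(i) then gives \eqref{eq:locset} and strictness.

Let $\cS$ be swap-optimal, let $j\notin\cS$, and put $\cT=\cS\cup\{j\}$. For each $i\in\cS$, swap optimality gives $e(\cT)-d_\cT(i)\le e(\cT)-d_\cT(j)$. So $j$ has the smallest degree in $\cT$, and \eqref{eq:peel} yields
\begin{equation}\label{eq:swapdeg}
d_\cS(j)\le\kappa_{k+1}.
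\end{equation}
Hence $\bone_\cS$ belongs to \eqref{eq:locset}. \eop

\section{C: Proof of Proposition \ref{prop:global}}

\emph{Proof of} (a): We have $F_{\lamg}(\bone_\cT)\ge-2m_k$ for every $\cT$. For $|\cT|>k$ this follows from the definition of $\lamg$, and for $|\cT|\le k$ from $e(\cT)\le m_k$ and $\lamg\ge0$. By \eqref{eq:binary}, the same bound holds on the whole hypercube. Thus
\[
F_\lambda(\bx)\ge-2m_k+(\lambda-\lamg)\psi(\bx),
\]
which gives exactness for $\lambda>\lamg$. If $\lambda\le\lamg$, take $t$ attaining \eqref{eq:lamg} and a densest $t$-set $\cT$. The point $\bone_\cT$ is infeasible and has $F_\lambda(\bone_\cT)\le-2m_k$, so exactness fails.

\medskip
\emph{Proof of} (b): The upper bound follows from Lemma \ref{lem:round} and (a). For the lower bound, let $\cS$ be a densest $k$-set, and let $\cC$ have more than $k$ vertices and induced minimum degree $\kappa_{k+1}$. Put $w=|\cC\setminus\cS|\ge1$. At least $\kappa_{k+1}w/2$ edges inside $\cC$ meet $\cC\setminus\cS$, and none of them lies inside $\cS$. Hence
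\[
m_{k+w}\ge e(\cS\cup\cC)\ge m_k+\kappa_{k+1}w/2 .
\]

\emph{Proof of} (c): We reduce from deciding whether a graph $\mathcal H_0$ has a clique of size $r\ge3$.

\smallskip\noindent\textbf{Construction.} Let $K_r^-$ be the complete graph on $r$ vertices with one edge removed, and fix one of its vertices $s$. Let $\mathcal H$ be the disjoint union of $\mathcal H_0$ and $K_r^-$, and let $h$ be its number of vertices. No $r$-clique of $\mathcal H$ contains $s$. Put
\[
M=\binom r2,\qquad N=\lceil8h^2/\epsilon\rceil,\qquad k=rN .
\]
To form $\mathcal G$, replace each vertex $v$ of $\mathcal H$ by an $N$-clique $\mathcal Q_v$, and each edge $uv$ by a perfect matching between $\mathcal Q_u$ and $\mathcal Q_v$. Add one more vertex $z$, adjacent to all of $\mathcal Q_s$. The construction has polynomial size.

Define $\sigma(\cT):=e(\cT)-\frac{N-1}2|\cT|$ and $\sigma_t:=\max_{|\cT|=t}\sigma(\cT)$. Then
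\begin{equation}\label{eq:sig}
\lamg=N-1+2\max_{t>k}\frac{\sigma_t-\sigma_k}{t-k}.
\end{equation}

\noindent\textbf{Bounds on $\sigma$.} For a vertex set $\cT$ of $\mathcal G$, put
\[
t_v=|\cT\cap\mathcal Q_v|,\qquad b_v=\min\{t_v,N-t_v\},\qquad\mathcal X=\{v\mid t_v>N/2\}.
\]
The clique $\mathcal Q_v$ contributes $\binom{t_v}2-\frac{N-1}2t_v=-b_v(N-b_v)/2$ to $\sigma(\cT)$. Each matching contributes at most $N$, and at most $b_v$ if it has an end $v\notin\mathcal X$. The contribution $\zeta$ of $z$ is $t_s-(N-1)/2$ if $z\in\cT$, and zero otherwise. So $\zeta\le(N+1)/2$ always, and $\zeta\le1/2$ if $s\notin\mathcal X$. Writing $e_{\mathcal H}$ for edge counts in $\mathcal H$, we obtain
\begin{equation}\label{eq:sigbound}
\sigma(\cT)\le Ne_{\mathcal H}(\mathcal X)+\zeta-\sum_vg(b_v),\qquad g(b):=\frac{b(N-b)}2-hb .
\end{equation}
On $[0,N/2]$ we have $g(b)\ge b(N/4-h)\ge bN/8$. In particular, $g(N/2)\ge N^2/16\ge g(1)$. Concavity then gives $g(b)\ge g(1)=(N-1)/2-h$ on $[1,N/2]$.

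Since $Ne_{\mathcal H}(\mathcal X)+\zeta\le N\binom h2+N\le Nh^2/2$, we always have $\sigma(\cT)\le Nh^2/2$. Also $|\cT|\ge N|\mathcal X|-\sum_vb_v$. If $|\cT|\le k+N/2$ and $|\mathcal X|>r$, it follows that $\sum_vb_v\ge N/2$, and hence $\sum_vg(b_v)\ge N^2/16\ge Nh^2/2$. Thus
\begin{equation}\label{eq:many}
|\cT|\le k+N/2\ \text{ and }\ |\mathcal X|>r\quad\Longrightarrow\quad\sigma(\cT)\le0 .
\end{equation}

\noindent\textbf{Case 1: $\mathcal H_0$ has an $r$-clique.} The corresponding $r$ cliques $\mathcal Q_v$ give $\sigma_k\ge NM$. We claim that $\sigma(\cT)\le NM+1/2$ whenever $|\cT|\le k+N/2$. By \eqref{eq:many}, we may assume $|\mathcal X|\le r$. If $s\in\mathcal X$, then $e_{\mathcal H}(\mathcal X)\le M-1$ and $\zeta\le N$. If $s\notin\mathcal X$, then $e_{\mathcal H}(\mathcal X)\le M$ and $\zeta\le1/2$. In both cases \eqref{eq:sigbound} proves the claim.

The quotient in \eqref{eq:sig} is therefore at most $1/2$ for $t\le k+N/2$. For larger $t$, it is at most $(Nh^2/2)/(N/2)=h^2$. Hence $\lamg\le N+2h^2$.

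\smallskip\noindent\textbf{Case 2: $\mathcal H_0$ has no $r$-clique.} The cliques corresponding to $K_r^-$, together with $z$, give
\[
\sigma_{k+1}\ge N(M-1)+(N+1)/2 .
\]
We claim that $\sigma_k\le N(M-1)+h+1$. Let $|\cT|=k$. By \eqref{eq:many}, we may again assume $|\mathcal X|\le r$, so $e_{\mathcal H}(\mathcal X)\le M-1$. If $z\notin\cT$, the bound follows from \eqref{eq:sigbound}. If $z\in\cT$, then $\sum_vt_v=rN-1$ is not a multiple of $N$, so some $b_v\ge1$. Then $\zeta-\sum_vg(b_v)\le(N+1)/2-g(1)=h+1$, and the claim follows. Taking $t=k+1$ in \eqref{eq:sig} gives $\lamg\ge2N-2h-2$.

\smallskip
Finally, $\epsilon N\ge8h^2$ implies
\[
(2-\epsilon)(N+2h^2)\le2N-4h^2<2N-2h-2 .
\]
A $(2-\epsilon)$-approximation of $\lamg$ therefore distinguishes the two cases. \eop

\section{D: Proof of Proposition \ref{prop:pgm}}

We first show that constant accuracy identifies a local minimizer.

\begin{Lemma}\label{lem:ident}
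Let $\lambda>2\kappa_{k+1}$ be at distance $\delta>0$ from the nearest even integer, and let $\bx$ be $\varepsilon$-stationary with $0\le\varepsilon<\delta$. Then $\cS=\{i\mid x_i=1\}$ has $k$ elements, $\bone_\cS$ is a strict local minimizer of \eqref{eq:pen}, and $f(\bone_\cS)\le F_\lambda(\bx)$.
\end{Lemma}

\emph{Proof of Lemma \ref{lem:ident}:} Since $2\kappa_{k+1}$ is even, $\delta\le\lambda-2\kappa_{k+1}$. Lemma \ref{lem:stat} therefore gives $|\cS|=k$ and, for $j\notin\cS$,
\[
2d_\cS(j)\le2(\bA\bx)_j<\lambda+\delta .
\]
No even integer lies in $(\lambda-\delta,\lambda+\delta)$, so $2d_\cS(j)\le\lambda-\delta$. By Lemma \ref{lem:loc}(i), $\bone_\cS$ is a strict local minimizer. Using $f(\bx)-f(\bone_\cS)=-(\bx-\bone_\cS)^\top\bA(\bx+\bone_\cS)$ and the last two bounds, we get
\[
F_\lambda(\bx)-f(\bone_\cS)=\sum_{j\notin\cS}x_j\big(\lambda-d_\cS(j)-(\bA\bx)_j\big)\ge0 .
\]
\eop

Since $\bx^{\ell+1}$ minimizes the subproblem in \eqref{eq:pgm}, every $\bd=\by-\bx^{\ell+1}$ with $\by\in[0,1]^n$ satisfies
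\[
\big(\nabla f(\bz^\ell)+(\bx^{\ell+1}-\bz^\ell)/\eta_\ell\big)^\top\bd+\lambda\psi'(\bx^{\ell+1};\bd)\ge0 .
\]
The gradient of $f$ is $L$-Lipschitz on $\mathbb R^n$. It follows that $\bx^{\ell+1}$ is $\varepsilon_\ell$-stationary with
\[
\varepsilon_\ell:=(1+c_2)L\|\bx^{\ell+1}-\bz^\ell\|_2 .
\]
So Lemma \ref{lem:ident} applies when the algorithm stops.

To count iterations, we use a standard descent estimate, as in \cite{xu,LLMK}. Put $\bu^\ell=\bx^{\ell+1}-\bx^\ell$, so that $\bu^{-1}=\bm0$. Comparing $\bx^{\ell+1}$ with $\bx^\ell$ in the subproblem gives
\[
\lambda\psi(\bx^\ell)-\lambda\psi(\bx^{\ell+1})\ge\nabla f(\bz^\ell)^\top\bu^\ell+\frac{\|\bu^\ell\|_2^2}{2\eta_\ell}-\frac{\gamma_\ell}{\eta_\ell}(\bu^\ell)^\top\bu^{\ell-1}.
\]
Add $f(\bx^\ell)-f(\bx^{\ell+1})\ge-\nabla f(\bx^\ell)^\top\bu^\ell-\frac L2\|\bu^\ell\|_2^2$ and use \eqref{eq:steps} to obtain
\[
F_\lambda(\bx^\ell)-F_\lambda(\bx^{\ell+1})\ge\frac{(c_1-1)L}2\|\bu^\ell\|_2^2-\bar\gamma(1+c_2)L\|\bu^\ell\|_2\|\bu^{\ell-1}\|_2 .
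\]
Sum over $\ell<J$ and apply $2pq\le p^2+q^2$ to the products. This yields
\begin{equation}\label{eq:descent}
F_\lambda(\bx^0)-F_\lambda(\bx^J)\ge aL\sum_{\ell<J}\|\bu^\ell\|_2^2 .
\end{equation}
In particular $F_\lambda(\bx^J)\le F_\lambda(\bx^0)$, which with Lemma \ref{lem:ident} proves the claims about the output.

Suppose that the stopping test fails for all $\ell<J$. We have $\bx^{\ell+1}-\bz^\ell=\bu^\ell-\gamma_\ell\bu^{\ell-1}$, and $\gamma_\ell\le1$ by \eqref{eq:steps}. Also $F_\lambda\ge-2m_k$ by Lemma \ref{lem:round}. Hence \eqref{eq:descent} gives
\[
J\delta^2\le\sum_{\ell<J}\varepsilon_\ell^2\le4(1+c_2)^2L^2\sum_{\ell<J}\|\bu^\ell\|_2^2\le\frac{4(1+c_2)^2L\big(F_\lambda(\bx^0)+2m_k\big)}a .
\]
This is the stated bound. For $\lambda=2\kappa_{k+1}+1$ we have $\delta=1$ and $\lambda\le3\kappa$. If $\bone^\top\bx^0\le k$, then $\psi(\bx^0)\le2k$, so $F_\lambda(\bx^0)\le6\kappa k$. Peeling a densest $k$-set gives $m_k\le\kappa k$, and the last assertion follows. \eop

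\section{E: Proof of Proposition \ref{prop:swap}}

The inequalities $\bone^\top\bx\ge k$ and $\bone^\top\bx\le k$ split the hypercube into two polytopes $\mathcal P_+$ and $\mathcal P_-$. Their vertices are binary because $k$ is an integer. The function $\widetilde F_\lambda$ is strictly concave on each polytope, so every local minimizer is a binary point $\bone_\cT$.

If $|\cT|<k$ and $j\notin\cT$, the derivative along $\be_j$ is $-2d_\cT(j)+\frac12-\lambda<0$. If $|\cT|>k$ and $i$ is given by \eqref{eq:peel}, the derivative along $-\be_i$ is $2d_\cT(i)+\frac12-\lambda<0$. So all local minimizers are feasible. Since $\widetilde F_\lambda=f$ on $\cU$, the claim about global minimizers follows.

Now let $|\cS|=k$, $i\in\cS$ and $j\notin\cS$, and put $\cS'=(\cS\setminus\{i\})\cup\{j\}$. Then
\begin{align*}
\widetilde F_\lambda'(\bone_\cS;\be_j-\be_i)&=1-2\big(e(\cS')-e(\cS)\big),\\
\widetilde F_\lambda'(\bone_\cS;\be_j)&=\lambda+\tfrac12-2d_\cS(j),\\
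\widetilde F_\lambda'(\bone_\cS;-\be_i)&=\lambda+\tfrac12+2d_\cS(i).
\end{align*}
The first formula uses the fact that $x_i+x_j=1$ along the swap, so an edge $ij$ contributes nothing. If a swap gains an edge, this derivative is negative and $\bone_\cS$ is not a local minimizer.

If $\cS$ is swap-optimal, all three derivatives are at least $1$, by \eqref{eq:swapdeg}. Each direction $\bd$ from $\bone_\cS$ into $\mathcal P_+$ is a nonnegative combination of directions of the first two kinds. Each direction into $\mathcal P_-$ is a nonnegative combination of directions of the first and third kinds. On each of these two cones, the derivative is concave and positively homogeneous in $\bd$, and hence superadditive. Therefore $\widetilde F_\lambda'(\bone_\cS;\bd)\ge\frac12\|\bd\|_1$. For small nonzero $\bd$ pointing into the hypercube,
\[
\widetilde F_\lambda(\bone_\cS+\bd)-\widetilde F_\lambda(\bone_\cS)=\widetilde F_\lambda'(\bone_\cS;\bd)-\tfrac12\|\bd\|_2^2>0 ,
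\]
so $\bone_\cS$ is a local minimizer. \eop

\section{F: Proof of Proposition \ref{prop:bip}}

Stack $\bx$ and $\by$ into one vector $\bm w$. The partial derivatives of $-\bx^\top\bB\by$ are $-(\bA\bm w)_j$. The proofs of Lemma \ref{lem:stat}(i)--(iii) and Lemma \ref{lem:loc} therefore apply with one active set on each side and with the factor $2$ omitted. Put
\[
D:=\max\big\{\min\{k_2,\Delta_1\},\min\{k_1,\Delta_2\}\big\}.
\]
This is the largest number of selected neighbors that an unselected vertex can have at a feasible point. Since $\lambda$ is not an integer, all feasible points are local minimizers if and only if $\lambda>D$.

Let $\lambda>\max\{\kappa,D\}$. As in Lemma \ref{lem:loc}(ii), a fractional entry of a local minimizer would force $\lambda$ to be an integer. So a local minimizer is a binary point $\bone_\cT$. As in Lemma \ref{lem:stat}, $|\cT\cap\mathcal V_p|\ge k_p$ for $p=1,2$. On a side where this inequality is strict, every $i\in\cT\cap\mathcal V_p$ has $d_\cT(i)\ge\lambda$. Strict inequality on both sides would give $\kappa\ge\lambda$. Strict inequality on side $1$ alone would give $\min\{k_2,\Delta_1\}\ge\lambda$, and side $2$ is symmetric. Hence all local minimizers are feasible. The global minimizers then agree, as in Part A.

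It remains to consider $D<\lambda<\kappa$. The $\kappa$-core $\cC$ has at least $\kappa$ vertices on each side, and $\Delta_1,\Delta_2\ge\kappa$. Thus $D<\kappa$ forces $k_1,k_2<\kappa$. Repeat the proof of Lemma \ref{lem:trap} with
\[
H(\bm w)=-\bx^\top\bB\by+\lambda(\bone^\top\bm w-k_1-k_2)
\]
and the neighborhood defined by $w_i>\lambda/\kappa$ for $i\in\cC$. It gives a local minimizer equal to one on $\cC$, and this point is infeasible. \eop

\end{document}
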